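# Personalized Coverage for All but s of K Agents under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal methods that give each agent its own coverage guarantee typically calibrate locally or rely on accurate density ratios. We study what sharing calibration data can achieve when the agents' distributions are arbitrary and unknown. Each of $K$ independent agents has a proposed prediction set, fixed during training, and $n$ i.i.d. calibration labels. With high probability, at most $s$ agents may deploy a set that undercovers.

We give a one-shot rule, with one count sent per agent, that meets this requirement in finite samples. An explicit regularized Christoffel function determines which agents keep their proposals. When the miscoverage rates of the proposals are drawn independently from any distribution $G$, the same function limits every valid protocol, even one that knows $G$ and sees all raw data. For fixed error tolerances, the two bounds differ by a factor $\exp(O(\log^{3/2}(n+1)))$ in $s+1$. The converse rests on a factorization of nonnegative polynomials, proved by vector balancing.

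As $K\to\infty$, we obtain sharp label requirements in several regimes. For example, if all proposals have the same fixed miscoverage, positive and below the target, two labels per agent suffice when $s\gg\sqrt K$. No fixed number suffices when $s\ll\sqrt K$.

## 1 Introduction

A prediction set calibrated on pooled data can cover well on average and still fail many individual agents (Shahid, 2026). Local calibration avoids this, but needs many labels at every agent. Vejling et al. (2026) seek the benefits of both by reweighting the other agents' scores with density ratios. Their calibration-conditional coverage (CCC) guarantee is asymptotic, and it assumes covariate shift with exactly known ratios. They list estimated ratios and more general shifts as limitations.

This paper asks what the other agents' labels are worth when neither assumption can be trusted. For a guarantee about one named agent, they are worth nothing. Changing that agent's distribution leaves all other data unchanged, so the Neyman–Pearson lemma favors its local binomial test. A federation, however, needs a guarantee about its agents jointly. Here the shared data reveal how many badly served agents could be hiding in the population. We compute this number for every pattern of heterogeneity, up to a factor that is quasi-polynomial in the local sample size.

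**Problem formulation:** Agent $k\in[K]$ has an unknown distribution $\mathbb P^k$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Training supplies a *proposal* $A_k\subset\mathcal Z$, that is, the prediction set $\{y:(x,y)\in A_k\}$ at each covariate $x$. We condition on training and assume only the following:

- $(\mathcal A1)$ Agent $k$ holds $n\ge1$ i.i.d. calibration points from $\mathbb P^k$.
- $(\mathcal A2)$ The calibration samples are independent of each other and of training.

Let $p_k=1-\mathbb P^k(A_k)$ be the miscoverage of the proposal. The number $N_k$ of calibration points outside $A_k$ is $\mathrm{Bin}(n,p_k)$.

A *protocol* maps all calibration data, and possibly independent randomness, to sets $\mathcal C_1,\dots,\mathcal C_K\subset\mathcal Z$. Fix $\alpha,\delta\in(0,1)$ and an integer $s\ge0$. The protocol is *valid* if, for all $\mathbb P^1,\dots,\mathbb P^K$,
$$
\mathbb P\Big(\#\{k:\mathbb P^k(\mathcal C_k)<1-\alpha\}>s\Big)\le\delta .
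$$
For $s=0$ this is CCC for all agents simultaneously. Agent $k$ is *certified* if $\mathcal C_k\subset A_k$, so that it need not enlarge its proposal. The goal is to certify as many agents as possible.

Lower bounds are stated in the *$G$-model*, where $G$ is any distribution on $[0,1]$. Fix arbitrary laws $\mathbb P^k_{\rm in}$ on $A_k$ and $\mathbb P^k_{\rm out}$ on its complement. Draw $p_1,\dots,p_K$ independently from $G$ and set
$$
\mathbb P^k=(1-p_k)\mathbb P^k_{\rm in}+p_k\mathbb P^k_{\rm out}.
$$
With $G$ a point mass at $p\in(0,1)$, this includes every federation whose proposals all have miscoverage $p$.

**Preview of proposed method:** Indices $i,j$ range over $\{0,\dots,n\}$. Put
$$
f_q(j)=\binom nj q^j(1-q)^{n-j},\qquad v(q)=\big(\sqrt{f_q(0)},\dots,\sqrt{f_q(n)}\big)^\top .
$$
For a histogram $h\in[0,\infty)^{n+1}$, define the matrices $D(h)=\mathrm{diag}(1+\sqrt{h_i})$ and
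$$
H(h)_{ij}=\begin{cases}\beta_{ij}\,h_{(i+j)/2},& i+j\text{ even},\\ 0,& i+j\text{ odd},\end{cases}
\qquad
\beta_{ij}=\frac{\sqrt{\binom ni\binom nj}}{\binom n{(i+j)/2}} .
$$
The expected histogram of the counts is $\lambda=K\int f_q\,dG(q)$. Our two central quantities are
$$
\kappa_G(q)=v(q)^\top\big(H(\lambda)+D(\lambda)\big)^{-1}v(q),
\qquad
\Phi_G(j)=\max_{q\in[\alpha,1]}\frac{f_q(j)}{\kappa_G(q)}. \tag{1}
$$

The function $1/\kappa_G$ is a regularized Christoffel function. We show that it measures how many agents with miscoverage $q$ can go undetected. Thus $\Phi_G(j)$ measures how many undercovered agents can hide among those reporting the count $j$. Up to the factors in Theorems 1 and 2, agents with count $j$ can be certified if and only if $\Phi_G(j)\lesssim s+1$. The proposed rule evaluates (1) on the observed histogram.

**Related works:** Lu et al. (2023) guarantee coverage for a mixture of the agents. Humbert et al. (2023, 2024) give one-shot guarantees for homogeneous agents. Plassier et al. (2024) and Vejling et al. (2026) personalize through density ratios, while Min et al. (2025) share data to learn the score and then calibrate locally. Pournaderi (2026a,b) gives finite-sample bounds and limit laws for the CCC of weighted conformal prediction. Without target labels, an unrestricted unknown shift rules out informative finite-sample guarantees (Qiu et al., 2023).

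Lee et al. (2023) and Duchi et al. (2024) give guarantees beyond average coverage when the groups are exchangeable. Cai et al. (2014) use the related idea of covering most, rather than all, coordinates.

*Table 1: Comparison with federated conformal methods.*

| | Shared calibration | Finite-sample | Arbitrary unknown heterogeneity | Coverage holds for |
|---|---|---|---|---|
| Lu et al. | ✓ | ✓ | ✓ | the mixture |
| Humbert et al. | ✓ | ✓ | ✗ | the common law |
| Min et al. | ✗ | ✓ | ✓ | each agent |
| Vejling et al. | ✓ | ✗ | ✗ | each agent |
| This paper | ✓ | ✓ | ✓ | all but $s$ agents, jointly |

Our error criterion is the generalized familywise error rate of Lehmann and Romano (2005). Optimizing over all mixing distributions compatible with the data is an established approach (Brennan et al., 2020; Ignatiadis and Wager, 2022), as is the duality between such programs and lower bounds (Polyanskiy and Wu, 2019). For binomial mixtures, Vinayak et al. (2019) and Kania et al. (2025) obtain estimation and testing rates in Wasserstein distance. The usefulness of two observations per group appears in Lee et al. (2023) and Kania et al. (2025). For a point mass $G$, our hiding exponent is a sparse detection boundary of the kind found by Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014).

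When moments are known exactly, the Christoffel function classically bounds the mass at a point (Akhiezer, 1965). Lindsay (1989) uses moment matrices for mixtures, and Pauwels et al. (2018) study regularized Christoffel functions. Our contribution is that the particular ridge $D(\lambda)$ captures the effect of sampling noise, from above and below, for every $G$. The lower bound combines Banaszczyk's theorem with a Hilbert space factorization, a technique from discrepancy theory (Matoušek et al., 2020).

## 2 Federated certification of personalized coverage

***Training phase:*** The agents construct their proposals by any method, including one based on estimated density ratios. Validity does not depend on the quality of the proposals.

***Calibration phase:*** Each agent sends $N_k$, and the server runs Procedure 1. It needs only the histogram of the counts. Apart from one matrix inversion, it maximizes $n+1$ rational functions of one variable.

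> **Procedure 1: Coverage for all but $s$ agents**
>
> Input: counts $N_1,\dots,N_K$; levels $\alpha,\delta$; allowance $s$.
>
> 1. Set $h_j=\#\{k:N_k=j\}$ and $\tau=\sqrt{\log(4(n+1)/\delta)}$.
> 2. Form $\hat M=H(h)+8\tau^3(n+1)D(h)$. If $\hat M$ is not positive definite, output $\hat J=\emptyset$ and stop.
> 3. Compute $\hat\Phi(j)=\max_{q\in[\alpha,1]}f_q(j)\big/\big(v(q)^\top\hat M^{-1}v(q)\big)$ for each $j$.
>
> Output: $\hat J=\big\{j:\hat\Phi(j)\le\delta(s+1)/(2(n+1)^2)\big\}$.

***Testing phase:*** Agent $k$ uses $\mathcal C_k=A_k$ if $N_k\in\hat J$, and $\mathcal C_k=\mathcal Z$ otherwise. No further communication is needed.

**Remark 1 (Choosing a threshold).** Suppose each agent has $R$ proposals, such as $R$ sublevel sets of a score. Run Procedure 1 on each with $\delta/R$ in place of $\delta$, and let every agent use its smallest certified proposal. This is valid, because both the exceptional probabilities and the expected failure counts in the proof of Theorem 1 add over the runs.

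**Limitations:** The constants are not optimized, and the gains established here concern large $K$. We report no experiments. For $s>0$, the guarantee does not say which agents may fail. We assume equal sample sizes and make no formal privacy claim. The converse does not apply to protocols that may assume smoothness of, or a known bound on, the density ratios.

**Key theoretical results:** Both theorems hold for all $n,K\ge1$ and $s\ge0$. Proofs are in Section S1.

**Theorem 1.** *Under $(\mathcal A1)$ and $(\mathcal A2)$, Procedure 1 is valid. Moreover, let $G$ be the empirical distribution of fixed rates $p_1,\dots,p_K$, or let the data follow the $G$-model. With probability at least $1-\delta/2$, the procedure certifies every agent with*
$$
\Phi_G(N_k)\le\frac{s+1}{L_1},\qquad L_1=\frac{36\tau^4(n+1)^3}{\delta}.
$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any distribution $G$ on $[0,1]$, any $\varepsilon\in(0,1)$ and any valid protocol. In the $G$-model, with probability at least $1-\delta-\varepsilon$, the protocol certifies fewer than $\varepsilon K$ of the agents with*
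$$
\Phi_G(N_k)>L_2(s+1),\qquad L_2=\varepsilon^{-4}\exp\big(C\log^{3/2}(n+1)\big).
$$
*Suppose further that $A_k$, $\mathbb P^k_{\rm in}$ and $\mathbb P^k_{\rm out}$ do not depend on $k$, and that the two laws have the same nonatomic covariate marginal. Then the conclusion also holds for protocols that are valid only under covariate shift with density ratios bounded away from $0$ and $\infty$ by unspecified constants.*

The protocol in Theorem 2 may depend on $G$ and use unlimited communication. For fixed $\delta,\varepsilon$ and $n=O(\log K)$, both $L_1$ and $L_2$ are $K^{o(1)}$. The two theorems therefore give sharp exponents, which we now evaluate.

## 3 Label requirements

Fix $0<p<\alpha\le1/2$, $\delta<1/2$, $c>0$ and $\gamma\in[0,1)$. Let $K\to\infty$ in the $G_K$-model, with
$$
n=\lfloor c\log K\rfloor,\qquad s+1=K^{\gamma+o(1)} .
$$
Call certification *feasible* if some sequence of valid protocols has the following property: for every $\varepsilon>0$ and all large $K$, it certifies at least $(1-\varepsilon)K$ agents with probability at least $1-\delta$.

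Write $\mathrm{KL}(x\|y)$ for the Bernoulli relative entropy. Let $\bar p\in(\alpha,1)$ solve $\mathrm{KL}(\bar p\|\alpha)=\mathrm{KL}(p\|\alpha)$, and put
$$
E(c)=\min_{x\in[\alpha,1]}\Big\{c\,\mathrm{KL}(x\|\alpha)+\tfrac12\big(1-c\,\mathrm{KL}(x\|p)\big)_+\Big\}.
$$

**Theorem 3.** *In this setting the following hold, and Procedure 1 attains each feasibility claim.*

*(a) Accurate proposals. Suppose the support of $G_K$ shrinks to $\{p\}$. Certification is feasible if*
$$
\gamma>E(c)-c\,\mathrm{KL}(p\|\alpha),
$$
*and infeasible under the reverse strict inequality.*

*(b) Few or no exceptions. Suppose $\gamma=0$ and $G_K=G$ is any fixed distribution whose support has maximum $p$. Certification is feasible if $c>1/\mathrm{KL}(\bar p\|p)$ and infeasible if $c<1/\mathrm{KL}(\bar p\|p)$.*

*(c) A continuum of agents. Suppose $G_K=G$ is supported on $[a,p]$, where $0\le a<p$, with a density bounded away from zero there. Let $\vartheta=\operatorname{arccosh}\frac{2\alpha-a-p}{p-a}$. Certification is infeasible if*
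$$
\gamma<1-c\big(\mathrm{KL}(p\|\alpha)+\vartheta\big).
$$
*It is feasible under the reverse strict inequality, provided $c\le1/\big(2\log\frac6{p-a}\big)$.*

Since $E(c)\le1/2$, any $c>0$ suffices in (a) once $\gamma\ge1/2$. The next result sharpens this transition.

**Corollary 1.** *Let $0<p<\alpha<1$. For $n=2$ and any fixed rates $p_k$, Procedure 1 certifies all agents with probability at least $1-\delta/2$ whenever*
$$
s+1\ge C_\delta\,\frac{\sqrt K+\sum_k(p_k-p)^2}{(\alpha-p)^2},
$$
*where $C_\delta$ depends only on $\delta$. Conversely, fix $n,p,\alpha$, let every $p_k$ equal $p$, and let $s=o(\sqrt K)$. Then any valid protocol certifies only $o(K)$ agents with probability at least $1-\delta-o(1)$.*

Part (c) shows that this transition disappears under a continuum of rates. There, order $\log K$ labels are needed for every $\gamma<1$.

The natural local benchmark is the generalized Bonferroni rule, which certifies agent $k$ when $\sum_{j\le N_k}f_\alpha(j)\le\delta(s+1)/K$. By binomial tail estimates, its boundary is $\gamma=1-c\,\mathrm{KL}(p\|\alpha)$. Table 2 evaluates the formulas.

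*Table 2: Labels per agent, to leading order as $K\to\infty$, for $\alpha=0.1$ and all $p_k=0.05$.*

| Allowance $s$ | Generalized Bonferroni | Procedure 1 |
|---|---|---|
| $0$ | $59.9\log K$ | $12.3\log K$ (optimal) |
| $K^{1/4}$ | $44.9\log K$ | $5.9\log K$ (optimal) |
| $K^{3/4}$ | $15.0\log K$ | $2$ |

Case (a) arises naturally under covariate shift. Suppose the agents share $\mathbb P_{Y|X}$ and that $d\mathbb P^k_X/d\bar{\mathbb P}_X\le B$, where $\bar{\mathbb P}_X$ is the pooled covariate law. A common proposal with conditional miscoverage $\pi(x)$ then satisfies
$$
\max_k|p_k-p|\le B\int|\pi-p|\,d\bar{\mathbb P}_X .
$$
The feasibility proof of (a) also applies to fixed rates. Hence, for fixed $B$, any proposal for which this integral tends to zero attains the boundary in (a), without estimating a density ratio. If the covariate shift assumption fails, the guarantee still holds.

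## 4 Conclusion

Shared calibration can sharply reduce the labels needed for a joint personalized guarantee, with no assumption relating the agents. One regularized moment matrix describes what can be certified, up to a factor quasi-polynomial in $n$, and one count per agent attains it. Whether this factor can be made polynomial remains open.

## S1 Proofs

Write $M=H(\lambda)+D(\lambda)$ and $d_i=1+\sqrt{\lambda_i}$, and drop the subscript $G$ from $\kappa$ and $\Phi$. Let $\tilde v_i(u)=(-1)^iv_i(u)$. The definition of $\beta_{ij}$ gives $H(f_u)_{ij}=v_i(u)v_j(u)$ when $i+j$ is even. Both $M$ and $M^{-1}$ are block diagonal with respect to the parity of the index. Therefore
$$
H(f_u)=\tfrac12\big(v(u)v(u)^\top+\tilde v(u)\tilde v(u)^\top\big)\succeq0,
\qquad
\kappa(u)=\operatorname{tr}\big(M^{-1}H(f_u)\big). \tag{2}
$$
Since $H$ is linear, $H(\lambda)\succeq0$ as well. We first prove the main results and then the three lemmas they rely on.

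**Proof of Theorem 1.** In both settings, $h_j$ is a sum of independent Bernoulli variables with total mean $\lambda_j$. Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
$$
\mathbb P\big(|\sqrt{h_j}-\sqrt{\lambda_j}|>\tau\big)\le2e^{-\tau^2}.
$$
So the event $\Omega$ that $|\sqrt{h_j}-\sqrt{\lambda_j}|\le\tau$ for all $j$ has probability at least $1-\delta/2$.

Since $\tau\ge1$, on $\Omega$ we have
$$
|h_j-\lambda_j|\le2\tau^2d_j,\qquad (2\tau)^{-1}D(\lambda)\preceq D(h)\preceq2\tau D(\lambda).
$$
Lemma 1 gives $\pm(H(h)-H(\lambda))\preceq2\tau^2(n+1)D(\lambda)$. Hence $M\preceq\hat M\preceq18\tau^4(n+1)M$, and so
$$
\Phi(j)\le\hat\Phi(j)\le18\tau^4(n+1)\Phi(j)\qquad\text{on }\Omega. \tag{3}
$$
The right inequality proves the second assertion.

For validity, fix the agents' distributions and let $G$ be the empirical distribution of the $p_k$. By (2),
$$
\sum_k\kappa(p_k)=\operatorname{tr}\big(M^{-1}H(\lambda)\big)\le n+1 .
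$$
Let $J$ be the deterministic set of counts $j$ with $\Phi(j)\le\delta(s+1)/(2(n+1)^2)$. Let $F=\#\{k:p_k>\alpha,\ N_k\in J\}$. Then
$$
\mathbb EF=\sum_{j\in J}\ \sum_{k:\,p_k>\alpha}f_{p_k}(j)\le\sum_{j\in J}\Phi(j)\sum_k\kappa(p_k)\le\frac{\delta(s+1)}2 .
$$
Markov's inequality gives $\mathbb P(F>s)\le\delta/2$. On $\Omega$, (3) shows that $\hat J\subset J$, so at most $F$ agents undercover. ∎

**Proof of Theorem 2.** Let $J=\{j:\Phi(j)>L_2(s+1)\}$, which we may assume is nonempty. Let $\mathcal E$ be the event that at least $\varepsilon K$ agents with counts in $J$ are certified. By continuity, for each $j\in J$ there is $q_j>\alpha$ with
$$
f_{q_j}(j)/\kappa(q_j)>L_2(s+1).
$$

*An alternative population.* Put $\Gamma'=3(n+1)\Gamma$, with $\Gamma$ from Lemma 3. Apply Lemma 2 at each $q_j$ and average the resulting measures. This gives a finite positive measure $\nu$ with
$$
\Big|\int f_u(i)\,d\nu(u)-\lambda_i\Big|\le d_i\ \text{ for all }i,
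\qquad
\nu(\{q_j\})\ge\frac1{(n+1)\Gamma'\kappa(q_j)}\ \text{ for }j\in J .
$$
Let $t=\varepsilon^2/(64(n+1))$ and $\nu'=(1-t)KG+t\nu$. Write $K'$ for the total mass of $\nu'$, and put $G'=\nu'/K'$ and $\lambda'=\int f_u\,d\nu'(u)$.

*It is hard to distinguish from $G$.* We have $|\lambda_i'-\lambda_i|\le td_i$. If $\lambda_i\le1$, then
$$
(\sqrt{\lambda'_i}-\sqrt{\lambda_i})^2\le|\lambda_i'-\lambda_i|\le2t .
$$
If $\lambda_i>1$, the left side is at most $(\lambda_i'-\lambda_i)^2/\lambda_i\le4t^2$. Thus $\|\sqrt{\lambda'}-\sqrt\lambda\|_2\le\varepsilon/4$. It follows that $K'\le2K$ and
$$
\big\|\sqrt{\lambda'/K'}-\sqrt{\lambda/K}\big\|_2\le\frac{2\|\sqrt{\lambda'}-\sqrt\lambda\|_2}{\sqrt K}\le\frac{\varepsilon}{2\sqrt K}.
$$
The vectors $\lambda/K$ and $\lambda'/K'$ are the laws of one count in the two models. Squared Hellinger distance is subadditive over products, so the laws of $(N_1,\dots,N_K)$ differ by at most $\varepsilon/2$ in total variation. Given the counts, the raw data have the same law in both models. Hence
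$$
\mathbb P_G(\mathcal E)\le\mathbb P_{G'}(\mathcal E)+\varepsilon/2 .
$$

*It contains too many undercovered agents.* In the $G'$-model, condition on the data and on the protocol's randomness. The $p_k$ remain independent, and the conditional law of $p_k$ depends only on $N_k$. For $j\in J$,
$$
\mathbb P_{G'}(p_k>\alpha\mid N_k=j)\ge G'(\{q_j\})f_{q_j}(j)\ge\frac{tL_2(s+1)}{2K(n+1)\Gamma'} .
$$
Choose $C$ so that $L_2\ge1024(n+1)^2\Gamma'/\varepsilon^4$. On $\mathcal E$, the number of certified agents with $p_k>\alpha$ is then conditionally a sum of independent Bernoulli variables with total mean at least $8(s+1)/\varepsilon$. By Chebyshev's inequality, it exceeds $s$ with conditional probability at least $1-\varepsilon/2$.

All these agents undercover. Validity therefore gives $\mathbb P_{G'}(\mathcal E)\le\delta+\varepsilon/2$, which proves the first assertion.

*Covariate shift.* We used validity only through the following statement:

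$(*)$ For every fixed $(p_1,\dots,p_K)$, under the laws $(1-p_k)\mathbb P^k_{\rm in}+p_k\mathbb P^k_{\rm out}$, the probability of certifying more than $s$ agents with $p_k>\alpha$ is at most $\delta$.

We derive $(*)$ from validity under covariate shift by hiding the heterogeneity at a fine scale, in the spirit of Shah and Peters (2020). By continuity, we may take all $p_k\in(0,1)$.

Let $\mu$ be the common covariate marginal. Split $\mathcal X$ into $2m$ cells of equal $\mu$-mass, and let $U$ be the union of $m$ cells chosen uniformly at random. Let $\mathbb P_{Y|X}$ be the conditional law under $\mathbb P_{\rm out}$ on $U$, and under $\mathbb P_{\rm in}$ off $U$. Give agent $k$ the $\mu$-density $2p_k$ on $U$ and $2(1-p_k)$ off $U$. For every $U$, this is a covariate shift model with bounded ratios and with miscoverage rates $p_k$.

Now average over $U$. Any $nK$ distinct cells have a prescribed pattern of membership in $U$ with probability $(1+o(1))2^{-nK}$ as $m\to\infty$. So, on the event that the covariates lie in distinct cells, the averaged law has density $1+o(1)$, uniformly, with respect to the law in $(*)$. Under the latter law, this event has probability tending to one. The two laws thus become arbitrarily close in total variation, and $(*)$ follows. ∎

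**Proof of Theorem 3.** We use the standard bounds
$$
(n+1)^{-1}e^{-n\mathrm{KL}(j/n\|q)}\le f_q(j)\le e^{-n\mathrm{KL}(j/n\|q)} .
$$
For a nonzero real vector $x$ supported on one parity class, $m_x(u)=(x^\top v(u))^2$ is a polynomial of degree at most $n$. By Cauchy–Schwarz,
$$
\kappa(q)\ge\frac{m_x(q)}{K\int m_x\,dG+\sum_id_ix_i^2}. \tag{4}
$$
In fact, $\kappa(q)$ is the sum over the two parity classes of the maximum of the right side. Also, $M\succeq D(\lambda)$ gives
$$
\kappa(q)\le\sum_if_q(i)/d_i. \tag{5}
$$

*Reduction to bounds on $\kappa$.* We claim the following for any real number $b$.

1. If $\kappa(q)\ge K^{-b-o(1)}$ uniformly on $[\alpha,1]$ and $\gamma>b-c\,\mathrm{KL}(p\|\alpha)$, certification is feasible.
2. If $\kappa(\alpha)\le K^{-b+o(1)}$ and $\gamma<b-c\,\mathrm{KL}(p\|\alpha)$, it is infeasible.

For the first claim, fix a small $\eta>0$. The fraction of agents with $N_k>(p+\eta)n$ tends to zero in probability. For all other counts and all large $K$,
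$$
\Phi(j)\le K^{b-c\mathrm{KL}(p+\eta\|\alpha)+o(1)}\le(s+1)/L_1,
$$
so Theorem 1 applies.

For the second claim, take $\eta$ so small that $f_\alpha(j)/\kappa(\alpha)$ exceeds $s+1$ by a fixed positive power of $K$ whenever $|j/n-p|\le\eta$. In all three cases, each neighborhood of $p$ eventually has $G_K$-mass bounded away from zero. So, for some fixed $\varepsilon\in(0,1-2\delta)$, at least $2\varepsilon K$ agents have such counts with probability tending to one. By Theorem 2, the probability of certifying $(1-\varepsilon)K$ agents is at most $\delta+\varepsilon+o(1)<1-\delta$.

*Infeasibility in (a) and (b).* The mass of $G_K$ near $p$ gives $\lambda_i\ge Ke^{-n\mathrm{KL}(i/n\|p)-o(n)}$, uniformly in $i$. Let $e(x)$ be the function minimized in the definition of $E(c)$. By (5),
$$
\kappa(\alpha)\le K^{-\min_{[0,1]}e+o(1)}.
$$
For $x\in[p,\alpha]$, both terms of $e(x)$ are at least their values at $\alpha$. For $x<p$, we have $\mathrm{KL}(x\|\alpha)\ge\mathrm{KL}(x\|p)$, so $e(x)\ge1/2\ge e(\alpha)$. The minimum over $[0,1]$ therefore equals $E(c)$, which proves infeasibility in (a).

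For (b), put $\theta=\operatorname{logit}\alpha\le0$ and $\Delta=\theta-\operatorname{logit}p$. Define $x_2$ by $\operatorname{logit}x_2=\theta+\Delta$. With $V(t)=e^t/(1+e^t)^2$,
$$
\mathrm{KL}(x_2\|\alpha)=\int_0^\Delta tV(\theta+t)\,dt\ \ge\ \int_0^\Delta tV(\theta-t)\,dt=\mathrm{KL}(p\|\alpha).
$$
Hence $\bar p$ exists and $\bar p\le x_2$.

Suppose $c\,\mathrm{KL}(\bar p\|p)<1$. On $[\alpha,\bar p]$ we then have $e'(x)=\frac c2(\operatorname{logit}x-\operatorname{logit}x_2)\le0$, so
$$
e(x)\ge e(\bar p)>c\,\mathrm{KL}(p\|\alpha).
$$
For $x>\bar p$, the first term of $e(x)$ alone exceeds $c\,\mathrm{KL}(p\|\alpha)$. Thus $E(c)>c\,\mathrm{KL}(p\|\alpha)$, and the second claim applies with $\gamma=0$.

*Feasibility in (a) and (b).* Let $f^{(n')}_q$ denote the $\mathrm{Bin}(n',q)$ mass function. Fix $x_*\in[\alpha,1]$ and put $i=\lceil n'\max(x_*,q)\rceil$. Uniformly in $q\in[\alpha,1]$,
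$$
f_q^{(n')}(i)\ge e^{-n'\mathrm{KL}(x_*\|\alpha)-o(n')}. \tag{6}
$$
Indeed, $\mathrm{KL}(i/n'\|q)$ is at most $\mathrm{KL}(i/n'\|\alpha)$ when $q\le x_*$. Otherwise it is at most $\log(i/(n'q))\le1/(n'\alpha)$.

In (b), choose $x_*\in(\alpha,\bar p)$ with $c\,\mathrm{KL}(x_*\|p)>1$, and take $n'=n$. Then $\lambda_i\le1$ for large $K$. Using the $i$-th coordinate vector in (4) gives $\kappa(q)\ge f_q(i)/3$. The first claim applies with $b=c\,\mathrm{KL}(x_*\|\alpha)<c\,\mathrm{KL}(p\|\alpha)$.

In (a), let $x_*$ attain $E(c)$. Fix a small $\eta>0$ and put $r=\lfloor\eta n\rfloor$ and $n'=n-2r$. Define a vector $x$ with nonzero entries
$$
x_{i+2l}=\binom rl(1-p)^l(-p)^{r-l}\sqrt{\binom{n'}i\Big/\binom n{i+2l}},\qquad 0\le l\le r .
$$
Expanding $(u-p)^r=((1-p)u-p(1-u))^r$ shows that
$$
m_x(u)=(u-p)^{2r}f^{(n')}_u(i).
$$
Since $\binom n{i+2l}\ge\binom{n'}i$, we have $\|x\|_1\le1$. The support of $G_K$ shrinks to $p$ and $r$ has order $\log K$, so $K\int m_x\,dG_K\to0$.

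Every index $j$ in the support of $x$ satisfies $j/n\ge(1-2\eta)x_*>p$. Hence $\lambda_j\le K^{1-c\mathrm{KL}((1-2\eta)x_*\|p)+o(1)}$ for these indices. By (4) and (6), uniformly on $[\alpha,1]$,
$$
\kappa(q)\ge(\alpha-p)^{2\eta n}\,K^{-c\mathrm{KL}(x_*\|\alpha)-\frac12(1-c\mathrm{KL}((1-2\eta)x_*\|p))_+-o(1)} .
$$
For small $\eta$, the first claim applies with $b$ arbitrarily close to $E(c)$.

*Part (c).* Let $\ell(u)=(2u-a-p)/(p-a)$, so that $\ell(\alpha)=\cosh\vartheta$. For a polynomial $m$ of degree at most $n$, the classical inequalities of Chebyshev and Nikolskii state that
$$
|m(\alpha)|\le e^{n\vartheta}\max_{[a,p]}|m|,\qquad \max_{[a,p]}|m|\le C_{a,p}\,n^2\int_a^p|m(u)|\,du .
$$
Apply them to the maximizers in (4). Since the density of $G$ is bounded below, $\kappa(\alpha)=O(n^2e^{n\vartheta}/K)$. The second claim applies with $b=1-c\vartheta$.

For feasibility, let $r=\lfloor n/2\rfloor$ and let $\mathsf T_r$ be the Chebyshev polynomial. Write
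$$
\mathsf T_r(\ell(u))=\sum_lt_lu^l(1-u)^{r-l}.
$$
We have $\ell(u)=\ell(1)u+\ell(0)(1-u)$, with $|\ell(0)|+|\ell(1)|=2/(p-a)$. The recurrence
$$
\mathsf T_{r+1}(\ell)=2\ell\,\mathsf T_r(\ell)-(u+(1-u))^2\,\mathsf T_{r-1}(\ell)
$$
then gives $\sum_l|t_l|\le(6/(p-a))^r$ by induction.

Choose $x$, supported on one parity class, with $x^\top v(u)=u^{(n-2r)/2}\mathsf T_r(\ell(u))$. The restriction on $c$ gives $\|x\|_2^2\le(6/(p-a))^n\le\sqrt K$. Since $m_x\le1$ on $[a,p]$ and $d_i\le2\sqrt K$, the denominator in (4) is at most $3K$. For $q\ge\alpha$, the numerator is at least $\alpha e^{2r\vartheta}/4$. The first claim applies with $b=1-c\vartheta$. ∎

**Proof of Corollary 1.** For $n=2$, the vector $x=(-p,0,1-p)^\top$ has $m_x(u)=(u-p)^2$. By (4), for every $j$,
$$
\Phi(j)\le\frac{\sum_k(p_k-p)^2+2\sqrt K}{(\alpha-p)^2},
$$
and Theorem 1 applies.

For the converse, every $d_i$ has order $\sqrt K$. By (5), every $\Phi(j)$ is at least a constant times $\sqrt K$. Apply Theorem 2 with $\varepsilon$ tending to zero slowly enough. ∎

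We now turn to the lemmas. The first shows that the ridge absorbs the sampling error of the histogram.

**Lemma 1.** *If $|e_j|\le d_j$ for all $j$, then $\pm H(e)\preceq(n+1)D(\lambda)$, where $H$ is extended linearly to $e\in\mathbb R^{n+1}$.*

*Proof.* Let $i+j=2l$. Log-concavity of the binomial coefficients gives $\beta_{ij}\le1$. Since $H(\lambda)\succeq0$, we also have $\beta_{ij}\lambda_l\le\sqrt{\lambda_i\lambda_j}$. Therefore
$$
|H(e)_{ij}|\le\beta_{ij}(1+\sqrt{\lambda_l})\le1+(\lambda_i\lambda_j)^{1/4}\le\sqrt{d_id_j}.
$$
It follows that $|x^\top H(e)x|\le(\sum_i\sqrt{d_i}|x_i|)^2\le(n+1)\sum_id_ix_i^2$. ∎

The second lemma identifies $1/\kappa(q)$ as the mass that can be hidden at $q$. Call a finite positive measure $\nu$ on $[0,1]$ *compatible* if $|\int f_u(j)\,d\nu(u)-\lambda_j|\le d_j$ for all $j$.

**Lemma 2.** *Let $q\in[0,1]$. Every compatible $\nu$ satisfies $\nu(\{q\})\le(n+1)^2/\kappa(q)$. With $\Gamma$ as in Lemma 3, some compatible $\nu$ satisfies*
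$$
\nu(\{q\})\ge\frac1{3(n+1)\Gamma\,\kappa(q)} .
$$

*Proof.* For compatible $\nu$, Lemma 1 gives $H(\int f_u\,d\nu)\preceq(n+1)M$. By (2), $\int\kappa\,d\nu\le(n+1)^2$, which proves the first assertion.

For the second, let $\rho=1/(3(n+1)\Gamma\kappa(q))$. The vectors $\int f_u\,d\nu$, over all finite positive $\nu$, form a closed convex cone. Its sum with the box $\prod_j[-d_j,d_j]$ is closed and convex. It suffices to show that $\lambda-\rho f_q$ belongs to this sum.

Suppose it does not. Separation gives a vector $\psi\ne0$ such that $m(u)=\sum_j\psi_jf_u(j)$ is nonnegative on $[0,1]$ and
$$
\rho\,m(q)>K\int m\,dG+\sum_jd_j|\psi_j| .
$$
Rescale $\psi$ so that the right side equals $1$. The polynomial
$$
P(w)=\sum_j\binom nj\psi_jw^{2j}=(1+w^2)^n\,m\Big(\frac{w^2}{1+w^2}\Big)
$$
is nonnegative on $\mathbb R$. Its coefficients are bounded in absolute value by $W_j=\binom nj/\max(1,\sqrt{\lambda_j})$.

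The sequence $W$ is log-concave, whatever $G$ is. To see this, note that
$$
\mu_j=\lambda_j\Big/\binom nj=K\int u^j(1-u)^{n-j}\,dG(u)
$$
is log-convex by Cauchy–Schwarz. Hence $1/W_j$ is the maximum of the two log-convex sequences $\binom nj^{-1}$ and $\big(\mu_j/\binom nj\big)^{1/2}$, and is itself log-convex.

Lemma 3 now gives $Q(w)=\sum_ib_iw^i$ with $|Q|^2=P$ on $\mathbb R$ and $|b_i|^2\le\Gamma W_i$. Put $x_i=b_i\big/\sqrt{\binom ni}$, so that $d_i|x_i|^2\le2\Gamma$. Evaluating $Q$ at $w=\pm\sqrt{u/(1-u)}$, and using continuity at $u=1$, shows that
$$
m(u)=|x^\top v(u)|^2=|x^\top\tilde v(u)|^2=x^*H(f_u)x .
$$
Consequently,
$$
x^*Mx=K\int m\,dG+\sum_id_i|x_i|^2\le3(n+1)\Gamma .
$$
Cauchy–Schwarz gives $m(q)\le(x^*Mx)\,\kappa(q)\le1/\rho$. This contradicts $\rho\,m(q)>1$. ∎

The last lemma is the core of the converse. Every polynomial that is nonnegative on the real line is a squared modulus there, but an arbitrary choice of factor can have exponentially larger coefficients. We select a good factor using the following result.

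*Banaszczyk's theorem (1998).* If $u_1,\dots,u_m\in\mathbb R^N$ have Euclidean norm at most $1$ and $\mathcal K$ is a convex body of standard Gaussian measure at least $1/2$, then $\sum_l\sigma_lu_l\in5\mathcal K$ for some signs $\sigma_l\in\{\pm1\}$.

**Lemma 3.** *There is an absolute constant $C_0>0$ such that the following holds with $\Gamma=\exp(C_0\log^{3/2}(n+1))$. Let $W_0,\dots,W_n>0$ be log-concave. Let $P(w)=\sum_{j=0}^na_jw^{2j}$ be nonnegative on $\mathbb R$, with $|a_j|\le W_j$. Then there is a complex polynomial $Q(w)=\sum_{i=0}^nb_iw^i$ with $|Q|^2=P$ on $\mathbb R$ and $|b_i|^2\le\Gamma W_i$ for all $i$.*

*Proof.* We may assume $P\ne0$. Its real zeros have even multiplicity, so
$$
P(w)=a\prod_l(w-\zeta_l)(w-\bar\zeta_l),
$$
with $a>0$, $\operatorname{Im}\zeta_l\ge0$ and at most $n$ indices $l$. Given signs $\sigma_l$, let $Q$ be $\sqrt a$ times the product of one factor from each pair. We take $w-\bar\zeta_l$ if $\sigma_l=1$ and $w-\zeta_l$ otherwise. Then $|Q|^2=P$ on $\mathbb R$. Away from the zeros,
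$$
\log\frac{|Q(w)|^2}{|P(w)|}=\sum_l\sigma_l\,g(w,\zeta_l),\qquad g(w,\zeta)=\log\Big|\frac{w-\bar\zeta}{w-\zeta}\Big|. \tag{7}
$$
Real zeros contribute nothing to this sum, and we omit them from it. The sum changes sign when $w$ is conjugated.

*Step 1: finitely many points control the coefficients.* By log-concavity, for each $i$ there is $r_i>0$ with $W_jr_i^{2j}\le W_ir_i^{2i}$ for all $j$. Hence $|P(w)|\le(n+1)W_ir_i^{2i}$ on the circle $|w|=r_i$.

Put $\eta=(n+1)^{-2}$. Take $n+1$ equally spaced points on this circle and rotate them by a uniform angle. A given point falls within $\eta r_i$ of a given zero with probability at most $\eta/2$. There are at most $2n(n+1)$ such pairs, and $n(n+1)\eta<1$. So some rotation gives a set $Z_i$ of nonreal points, each at distance at least $\eta r_i$ from all zeros of $P$.

Since $\deg Q\le n$, we have $b_i=(n+1)^{-1}\sum_{w\in Z_i}Q(w)w^{-i}$. Therefore
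$$
|b_i|^2\le(n+1)W_i\,\max_{w\in Z_i}\frac{|Q(w)|^2}{|P(w)|}. \tag{8}
$$
Let $Z$ be the union of the $Z_i$, with points in the lower half-plane replaced by their conjugates. Then $|Z|\le(n+1)^2$. It remains to make (7) small in absolute value on $Z$.

*Step 2: $g$ is nearly an inner product of short vectors.* On the upper half-plane, define
$$
S(w,\zeta)=1-\Big|\frac{w-\zeta}{w-\bar\zeta}\Big|^2=\frac{4\operatorname{Im}w\operatorname{Im}\zeta}{|w-\bar\zeta|^2}.
$$
This is the squared modulus of the Gram kernel
$$
2\sqrt{\operatorname{Im}w\operatorname{Im}\zeta}\int_0^\infty e^{\mathrm itw}\,\overline{e^{\mathrm it\zeta}}\,dt .
$$
By the Schur product theorem, $S$ and all its powers are positive semidefinite kernels. Moreover, $S(w,w)=1$ and $g=-\frac12\log(1-S)$.

Let $T=9(n+1)^5$ and $g_T=\frac12\sum_{m=1}^TS^m/m$. This kernel is positive semidefinite, and its diagonal is at most $\Lambda=\frac12(1+\log T)$. So there are Euclidean vectors $u_w$, indexed by $Z$ and by the zeros $\zeta_l$, with
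$$
\langle u_w,u_\zeta\rangle=g_T(w,\zeta),\qquad\|u_w\|^2\le\Lambda .
$$

For $w\in Z$ we have $|w-\zeta_l|\ge\eta|w|$ and $|w-\bar\zeta_l|=|\bar w-\zeta_l|\le|w-\zeta_l|+2|w|$. Thus $1-S(w,\zeta_l)\ge\eta^2/9$, and
$$
0\le g(w,\zeta_l)-g_T(w,\zeta_l)\le\frac1{2T(1-S(w,\zeta_l))}\le\frac1{2(n+1)}. \tag{9}
$$

*Step 3: choosing the signs.* Let $z=\sqrt{2\log(8(n+1)^2)}$. By a union bound, the convex set
$$
\{y:|\langle y,u_w\rangle|\le z\sqrt\Lambda\ \text{ for all }w\in Z\}
$$
has Gaussian measure at least $3/4$. Intersect it with a large ball and apply Banaszczyk's theorem to the vectors $u_{\zeta_l}/\sqrt\Lambda$. This gives signs with
$$
\Big|\sum_l\sigma_l\,g_T(w,\zeta_l)\Big|\le5z\Lambda\qquad\text{for all }w\in Z .
$$
By (7), (8) and (9), $|b_i|^2\le(n+1)e^{5z\Lambda+1/2}\,W_i$. Since $z\Lambda=O(\log^{3/2}(n+1))$, the lemma follows. ∎

## References

- Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver & Boyd.
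- Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms* 12.
- Brennan, J., Korlakai Vinayak, R., and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*.
- Cai, T. T., Low, M., and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *JASA* 109.
- Cai, T. T., and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory* 60.
- Donoho, D., and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.
- Duchi, J., Gupta, S., Jiang, K., and Sur, P. (2024). Predictive inference in multi-environment scenarios. arXiv:2403.16336.
- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2023). One-shot federated conformal prediction. arXiv:2302.06322.
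- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. (2024). Marginal and training-conditional guarantees in one-shot federated conformal prediction. arXiv:2405.12567.
- Ignatiadis, N., and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117.
- Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.
- Kania, L., Wasserman, L., and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
- Lee, Y., Barber, R. F., and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- Lehmann, E. L., and Romano, J. P. (2005). Generalizations of the familywise error rate. *Annals of Statistics* 33.
- Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* 17.
- Lu, C., et al. (2023). Federated conformal predictors for distributed uncertainty quantification. *ICML*.
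- Matoušek, J., Nikolov, A., and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *IMRN*.
- Min, Y., et al. (2025). Personalized federated conformal prediction with localization. *NeurIPS*.
- Pauwels, E., Bach, F., and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*.
- Plassier, V., et al. (2024). Efficient conformal prediction under data heterogeneity. arXiv:2312.15799.
- Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Pournaderi, M. (2026a). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Pournaderi, M. (2026b). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.
- Qiu, H., Dobriban, E., and Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. *JRSS B* 85.
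- Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.
- Shahid, N. F. (2026). When average calibration fails: site-conditional federated conformal risk control. arXiv:2606.20115.
- Vejling, M. V., Biscio, C. A. N., Mazoyer, A., Popovski, P., and Pandey, S. R. (2026). Multi-agent conformal prediction with personalized statistical validity. arXiv:2606.00717.
- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
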